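# A short convergence proof for the higher-order difference of convex functions algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher-order difference of convex functions (HO-DC) algorithm replaces the two smooth parts of the objective by regularized Taylor polynomials of orders $p$ and $q$. Necoara proved a global rate for its subgradients and, under the Kurdyka–Łojasiewicz (KL) property, convergence of the whole sequence at a linear or sublinear rate. We give a shorter, self-contained proof of these results. The KL analysis rests on one inequality, which bounds the decrease in an iteration from below in terms of the current objective gap. Convergence then follows from the monotonicity of one scalar sequence, and the rates from an explicit recursion. The KL property is needed at only one limit point, no continuity of the objective is assumed, and the global rate improves when $p\ne q$.

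## 1 Introduction

We study the difference of convex (DC) problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+\psi(x)-g(x),\tag{1}$$

where $f,g$ are smooth and convex and $\psi$ is proper, lower semicontinuous and convex. The classical method for (1) linearizes $g$ at each iteration [14]. Building on cubic regularization [13] and tensor methods [12], Necoara [11] introduced the HO-DC algorithm, which uses derivatives of order $p$ for $f$ and of order $q$ for $g$. The main result of [11] has three parts: a global rate with stationarity of limit points, convergence of the whole sequence under the KL property, and rates for the iterates (Theorems 3, 4 and 5 there).

Most of the work lies in the last two parts. The algorithm controls a subgradient at the *new* iterate, so the KL inequality links each step with the previous one. The established treatment [2, 3, 5] has three stages:

1. The iterates are confined to a region where the KL inequality holds, by an induction or by uniformizing the inequality over the set of limit points.
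2. Young's inequality gives a recursion between two consecutive step lengths, which is summed.
3. Rates are extracted from an implicit recursion for the remaining length of the trajectory.

This is the route of [11]. It is also the route of Qian and Pan [15], whose abstract theorem for methods of arbitrary order is the closest general result. More general frameworks appear in [8, 9]. For first-order methods, Lewis and Tian [7] express the second stage through a potential containing the last step length, and Frankel, Garrigos and Peypouquet [6] deduce rates for the iterates from an implicit recursion for the values.

*Contributions.* We prove all three parts of the result of [11] without these stages.

(i) We derive one inequality (Lemma 2) that involves a single iteration. It bounds the step length and also gives an explicit recursion for the values. It thus replaces the second and third stages.

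(ii) We replace the first stage by a monotonicity argument for the truncated distance to a limit point (Theorem 2). This gives convergence and a bound on the distance to the limit at once.

(iii) We obtain slightly stronger statements than [11]. The global rate becomes $\mathcal O(k^{-s/(s+1)})$ with $s=\min(p,q)$. We also remove the hypothesis of [11, Lemma 1] that $F$ be continuous or the subproblems be solved globally.

Two statements in [11] must be read as their proofs require: one has a shifted index range, and one omits the boundedness of the sequence. Remarks 1 and 2 show that both corrections are necessary.

Several ingredients are not ours. Lemma 1 contains the standard estimates, also used in [11]. The distinction in Lemma 2, according to whether or not a step halves the gap, goes back at least to the analysis of the backward Euler scheme by Merlet and Pierre [10]. We use it for any order and any desingularizing function, and merge the two cases into one weight. Bounding a step by the decrease of a function of the gap is Łojasiewicz's idea, in the discrete form of [1]. A distance bound like (13), for order one and with the previous gap, is [6, Theorem 3]. Conclusions of the type of Theorems 2 and 3 are known for abstract descent sequences [15], so our contribution there is the proof.

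## 2 Notations and preliminaries

We use the Euclidean norm and the induced operator norms. Let $T_p^\phi(y;x)$ be the Taylor polynomial of order $p\ge1$ of $\phi$ at $x$. If $D^p\phi$ is $L$-Lipschitz on a convex set, Taylor's formula gives, for $x,y$ in that set (see [12]),

$$|\phi(y)-T_p^\phi(y;x)|\le\frac{L\|y-x\|^{p+1}}{(p+1)!},\qquad \|\nabla\phi(y)-\nabla T_p^\phi(y;x)\|\le\frac{L\|y-x\|^{p}}{p!}.\tag{2}$$

We write $\partial\phi$ for the limiting subdifferential and set $S_\phi(x)=\operatorname{dist}(0,\partial\phi(x))$. A point $x$ is *stationary* if $0\in\partial\phi(x)$. We use two basic facts [16, Exercise 8.8 and Proposition 8.12]. For convex $\phi$, the set $\partial\phi$ is the usual convex subdifferential. If $h$ is $C^1$ near $x$, then

$$\partial(\phi+h)(x)=\partial\phi(x)+\nabla h(x).\tag{3}$$

**Definition 1.** A proper lower semicontinuous function $\phi$ has the *KL property at* $x^*\in\operatorname{dom}\phi$ if there are $\delta,\epsilon>0$ and a continuous concave function $\kappa:[0,\epsilon)\to\mathbb R_+$, with $\kappa(0)=0$ and differentiable with $\kappa'>0$ on $(0,\epsilon)$, such that

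$$\kappa'(\phi(x)-\phi(x^*))\,S_\phi(x)\ge1\quad\text{whenever }\|x-x^*\|\le\delta,\ \ 0<\phi(x)-\phi(x^*)<\epsilon.\tag{4}$$

The property holds *with parameter* $r>1$ if $\kappa(t)=\sigma_r^{1/r}\frac r{r-1}t^{1-1/r}$ for some $\sigma_r>0$. In that case (4) reads $\phi(x)-\phi(x^*)\le\sigma_rS_\phi(x)^r$.

The KL property on a compact set, as assumed in [11], implies Definition 1 at every point of the set, with the same $\kappa$. A proper lower semicontinuous semi-algebraic function has the KL property at each stationary point with some parameter $r>1$ [4, 5].

## 3 The HO-DC algorithm

**Assumption 1.**

1. The function $\psi$ is proper, lower semicontinuous and convex, with closed domain.
2. The functions $f$ and $g$ are respectively $C^p$ and $C^q$ near $\operatorname{dom}\psi$. On $\operatorname{dom}\psi$, the derivatives $D^pf$ and $D^qg$ are Lipschitz with constants $L_p^f$ and $L_q^g$.
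3. We have $F\ge F^*>-\infty$.

The convexity of $f$ and $g$, which is also assumed in [11], will not be needed. Fix $M_p>L_p^f$ and $M_q>L_q^g$, and define the model

$$m(y;x)=T_p^f(y;x)-T_q^g(y;x)+\psi(y)+\frac{M_p\|y-x\|^{p+1}}{(p+1)!}+\frac{M_q\|y-x\|^{q+1}}{(q+1)!}.$$

> **Algorithm HO-DC** [11]. Start from $x_0\in\operatorname{dom}\psi$. For $k\ge0$, take any $x_{k+1}$ such that
> $$0\in\partial m(\cdot\,;x_k)(x_{k+1})\qquad\text{and}\qquad m(x_{k+1};x_k)\le F(x_k).\tag{5}$$

From now on, Assumption 1 holds and $(x_k)_{k\ge0}$ is any sequence generated by HO-DC. We put

$$d_k=\|x_{k+1}-x_k\|,\qquad\Delta_k=F(x_k)-F(x_{k+1}),\qquad s=\min(p,q),\qquad\alpha=\frac s{s+1},$$

$$a_f=\frac{M_p-L_p^f}{(p+1)!},\qquad a_g=\frac{M_q-L_q^g}{(q+1)!},\qquad b_f=\frac{M_p+L_p^f}{p!},\qquad b_g=\frac{M_q+L_q^g}{q!}.$$

## 4 Global convergence analysis

We begin with the two estimates that the algorithm provides.

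**Lemma 1.** *For every $k\ge0$ we have*

$$\Delta_k\ge a_fd_k^{p+1}+a_gd_k^{q+1}\ge2\sqrt{a_fa_g}\;d_k^{(p+q+2)/2},\tag{6}$$

*and there is $v_{k+1}\in\partial F(x_{k+1})$ with $\|v_{k+1}\|\le b_fd_k^p+b_gd_k^q$.*

*Proof.* Write $m(\cdot\,;x_k)=F+R$, where $R$ is the $C^1$ function made of the two Taylor errors and the two regularization terms. By (2),

$$R(x_{k+1})\ge a_fd_k^{p+1}+a_gd_k^{q+1},\qquad\|\nabla R(x_{k+1})\|\le b_fd_k^p+b_gd_k^q.$$

By (3), the two conditions in (5) say that $v_{k+1}:=-\nabla R(x_{k+1})$ lies in $\partial F(x_{k+1})$ and that $R(x_{k+1})\le\Delta_k$. The last inequality in (6) is the arithmetic–geometric mean inequality. ∎

Hence $F(x_k)$ decreases to a limit $F_*\ge F^*$, and $\sum_k\Delta_k\le D:=F(x_0)-F^*$. It follows that $\sum_kd_k^{(p+q+2)/2}<\infty$, $d_k\to0$ and $v_k\to0$.

Let $C_x>0$ be any upper bound for the steps $d_k$, and set

$$C=b_fC_x^{p-s}+b_gC_x^{q-s},\qquad a=\min(a_f,a_g),\qquad c=\max(a^{\alpha-1},Ca^{-\alpha}).$$

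Since (6) implies $\Delta_k\ge ad_k^{s+1}$, we obtain

$$d_k\le c\,\Delta_k^{1-\alpha},\qquad S_F(x_{k+1})\le Cd_k^s\le c\,\Delta_k^\alpha.\tag{7}$$

**Theorem 1.** *For every $k\ge1$,*

$$\min_{1\le i\le k}S_F(x_i)\le\min\left\{C\left(\frac{D}{2\sqrt{a_fa_g}\,k}\right)^{\frac{2s}{p+q+2}},\ c\left(\frac Dk\right)^{\frac s{s+1}}\right\}.\tag{8}$$

*Every limit point $x^*$ of $(x_k)$ is stationary for $F$ and satisfies $F(x^*)=F_*$. A limit point exists if $(x_k)$ is bounded, and in particular if $F$ is coercive.*

*Proof.* Some index $i\in\{0,\dots,k-1\}$ has $\Delta_i\le D/k$. For this index, (6) and (7) give both bounds in (8) for $S_F(x_{i+1})$.

Let $h=f-g$. By (3), $v_k-\nabla h(x_k)\in\partial\psi(x_k)$ for $k\ge1$, that is,

$$\psi(y)\ge F(x_k)-h(x_k)+\langle v_k-\nabla h(x_k),y-x_k\rangle\qquad\forall y.$$

Passing to the limit along a subsequence converging to $x^*$ gives

$$\psi(y)\ge F_*-h(x^*)-\langle\nabla h(x^*),y-x^*\rangle\qquad\forall y.\tag{9}$$

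Taking $y=x^*$ yields $F(x^*)\ge F_*$, and lower semicontinuity yields the reverse inequality. Now (9) says that $-\nabla h(x^*)\in\partial\psi(x^*)$, so $x^*$ is stationary. Finally, $F(x_k)\le F(x_0)$ for all $k$, so coercivity implies boundedness. ∎

The constant $C_p^q$ of [11] is the larger of two numbers, one of which is $C$. The first bound in (8) therefore contains the bound of [11, Theorem 3], including its constant. The second has a better exponent whenever $p\ne q$. For example, it gives $k^{-1/2}$ in place of $k^{-2/5}$ when $p=2$ and $q=1$.

*Remark 1.* In [11] the minimum is printed over $0\le i\le k-1$, while the proof there treats $1\le i\le k$, as in (8). The printed range fails already for $k=1$. Take $f=g=0$, $\psi(x)=-\sqrt x$ with domain $[0,1]$, and $x_0=0$. Then $S_F(x_0)=\infty$, while the bound is finite.

## 5 Convergence analysis under the KL property

Let $x^*$ be a limit point of $(x_k)$ at which $F$ has the KL property, with data $\delta,\epsilon,\kappa$. By Theorem 1, the gap $e_k:=F(x_k)-F(x^*)$ decreases to zero. Define

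$$w(t)=c\,\kappa'(t/2)+(t/2)^{-\alpha},\qquad\Phi(t)=2c^2\kappa(t/2)+2c(s+1)(t/2)^{1-\alpha}.\tag{10}$$

The function $\Phi$ is continuous, increasing and concave on $[0,\epsilon)$, with $\Phi(0)=0$ and $\Phi'=cw$ on $(0,\epsilon)$. The next lemma transfers the KL inequality from the new gap $e_{k+1}$ to the current gap $e_k$.

**Lemma 2.** *If $0<e_k<\epsilon$ and $\|x_{k+1}-x^*\|\le\delta$, then*

$$w(e_k)\,\Delta_k^\alpha\ge1,\tag{11}$$

*and consequently*

$$d_k\le\Phi(e_k)-\Phi(e_{k+1}).\tag{12}$$

*Proof.* Since $e_k=\Delta_k+e_{k+1}$, one of these two terms is at least $e_k/2$. If $\Delta_k\ge e_k/2$, the second term of $w$ gives (11). If $e_{k+1}\ge e_k/2$, the first term does, because (4), (7) and the monotonicity of $\kappa'$ give

$$1\le\kappa'(e_{k+1})S_F(x_{k+1})\le c\,\kappa'(e_k/2)\Delta_k^\alpha.$$

By (7), (11) and the concavity of $\Phi$, we conclude that

$$d_k\le c\Delta_k^{1-\alpha}\le c\,w(e_k)\Delta_k\le\Phi(e_k)-\Phi(e_{k+1}).\qquad∎$$

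We can now prove convergence of the whole sequence.

**Theorem 2.** *Suppose that $F$ has the KL property at a limit point $x^*$ of $(x_k)$. Then $x_k$ converges to the stationary point $x^*$, and for all large $k$,*

$$\|x_k-x^*\|\le\sum_{j\ge k}d_j\le\Phi(e_k).\tag{13}$$

*Proof.* If some $e_k$ vanishes, then by (6) the sequence is constant from that index on, and there is nothing to prove. Otherwise $0<e_k<\epsilon$ for all $k$ beyond some $k_0$. Put $\rho_k=\min(\|x_k-x^*\|,\delta)$. For $k\ge k_0$,

$$\rho_k-\rho_{k+1}\le\Phi(e_k)-\Phi(e_{k+1}).$$

Indeed, if $\|x_{k+1}-x^*\|\le\delta$, the left side is at most $d_k$ and (12) applies. If not, then $\rho_{k+1}=\delta$ and the left side is nonpositive.

Thus $\Phi(e_k)-\rho_k$ is nonincreasing. It tends to zero along a subsequence, since $x^*$ is a limit point, so it is nonnegative. Hence $\rho_k\le\Phi(e_k)\to0$, which means $x_k\to x^*$.

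Lemma 2 now applies for all large $k$, and summing (12) gives (13). Stationarity was proved in Theorem 1. ∎

If $(x_k)$ is bounded and $F$ has the KL property on its set of limit points, any limit point can serve as $x^*$. This gives [11, Theorem 4]. The rates of [11, Theorem 5] come from the same inequality (11).

**Theorem 3.** *Suppose that $F$ has the KL property with parameter $r>1$ at a limit point $x^*$ of $(x_k)$. Then $x_k$ converges to the stationary point $x^*$, with the following rates.*

*(i) If $(r-1)s<1$, then*

$$e_k=\mathcal O\Big(k^{-\frac{rs}{1-(r-1)s}}\Big),\qquad\|x_k-x^*\|\le\sum_{j\ge k}d_j=\mathcal O\Big(k^{-\frac{(r-1)s}{1-(r-1)s}}\Big).$$

*(ii) If $(r-1)s\ge1$, there is $\tau\in(0,1)$ such that*

$$e_k=\mathcal O\big(\tau^{(s+1)k}\big),\qquad\|x_k-x^*\|\le\sum_{j\ge k}d_j=\mathcal O(\tau^k).$$

*Proof.* As before, we may assume that $e_k>0$ for all $k$. Put $\theta=\max(1/r,\alpha)<1$. By (10), $w(t)=\mathcal O(t^{-\theta})$ and $\Phi(t)=\mathcal O(t^{1-\theta})$ as $t\downarrow0$. So (11) and (13) give, for some $\gamma\in(0,1)$ and all large $k$,

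$$e_k-e_{k+1}\ge\gamma\,e_k^{\theta/\alpha},\qquad\sum_{j\ge k}d_j=\mathcal O(e_k^{1-\theta}).\tag{14}$$

Note that $(r-1)s<1$ is equivalent to $1/r>\alpha$.

In case (i), $\theta=1/r$ and $\nu:=\theta/\alpha-1=\frac{1-(r-1)s}{rs}>0$. The convexity of $t\mapsto t^{-\nu}$ gives

$$e_{k+1}^{-\nu}-e_k^{-\nu}\ge\nu e_k^{-\nu-1}(e_k-e_{k+1})\ge\nu\gamma,$$

so $e_k=\mathcal O(k^{-1/\nu})$.

In case (ii), $\theta=\alpha$ and $e_{k+1}\le(1-\gamma)e_k$, so we take $\tau=(1-\gamma)^{1/(s+1)}$.

In both cases the second relation in (14) gives the rate for the iterates. ∎

In particular, Theorem 3 applies whenever $F$ is semi-algebraic and $(x_k)$ is bounded. When $(r-1)s>1$, relations (4) and (7) also give $e_{k+1}\le\sigma_rc^re_k^{r\alpha}$ for large $k$, with $r\alpha>1$. This is the superlinear rate for the values noted in [15].

*Remark 2.* The statement of [11, Theorem 5] does not repeat the boundedness hypothesis that its proof uses. Some such hypothesis is necessary. Take $p=q=1$, $\psi=0$, $g(x)=x^2$ and $f(x)=x^2+x/(1+x^2)$. Then $F(x)=x/(1+x^2)$ is semi-algebraic and attains its minimum. Since $|F''|\le2$, both $f$ and $g$ are convex with Lipschitz derivatives.

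Here HO-DC is gradient descent with step $1/(M_p+M_q)$, and $F'<0$ on $(1,\infty)$. Starting from $x_0=2$, the iterates increase and by Theorem 1 have no limit point, so they tend to infinity. The existence of a limit point, which is all that we require of the sequence, is the weakest possible replacement for boundedness.

## 6 Conclusions

We have given a short proof of the global rate, the convergence of the iterates and the KL rates for HO-DC. The basic estimates are the usual ones, and the simplification lies in the KL analysis. Inequality (11) and the monotonicity of $\Phi(e_k)-\rho_k$ replace the study of the limit set, the localization of the iterates, the recursion between consecutive steps and the implicit recursion for the rates. Section 5 uses only (7) and the conclusions of Theorem 1 on limit points, so it applies to any descent method with these properties.
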